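\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\qedd}{\hfill$\square$\medskip}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Cond}{Condition}[section]
\numberwithin{equation}{section}

\title{\Large\bf Light Tails and Geometric Ergodicity for Multidimensional $GI/G/1$-type Markov Chains with Light-tailed Jumps and Input to Every Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive recurrent $GI/G/1$-type Markov chain with an irreducible stochastic phase matrix is geometrically ergodic exactly when its stationary distribution is light-tailed. We prove this equivalence for chains whose level has any number of coordinates and whose transition law may change across finitely many rational hyperplanes. We assume that the jumps have a uniform exponential moment, and that one unit can be added to any sufficiently large coordinate in bounded time, with probability bounded below and with nothing else changed. Neither assumption can be dropped in dimension two. The result covers Markovian queueing systems with light-tailed batches and a Poisson stream at every buffer, controlled by finite memory and rational linear tests. Under the same assumptions, we show that among chains with comparable transition probabilities, the existence of a light-tailed stationary distribution is decided by the finitely many positive recurrent classes at infinity and their mean drifts.
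\end{abstract}

\section{Introduction}

Two exponential properties are commonly asked of a stable queueing model. One is that its law converges to equilibrium geometrically fast. The other is that long queues are exponentially rare in equilibrium. For the $GI/G/1$-type Markov chain with a stochastic phase matrix, Mao, Tai, Zhao and Zou~\cite{MTZZ} showed that the two coincide, using the tail criterion of Li and Zhao~\cite{LZ}, and proposed this equivalence as a way of carrying results between the two subjects. Their level is a single integer, and their proof builds a Lyapunov function from a Perron--Frobenius eigenvector. In this paper the level is a vector, as it is in any system with several unbounded queues.

One implication is known in great generality. Jarner and Tweedie~\cite{JT} proved that a geometrically ergodic chain of random walk type has a light-tailed stationary distribution. Gamarnik and Meyn~\cite{GM} proved the same for multiclass networks, and gave a network whose fluid limit model is stable but which has neither property. The converse needs some structure, since it fails for birth and death processes with state-dependent rates. This was noted by Lorek and Szekli~\cite{LS}, who characterized the spectral gap of Jackson networks by a stronger tail condition on the factors of the product form. For Metropolis algorithms on the line, Mengersen and Tweedie~\cite{MeT} obtained a converse for targets that are log-concave in the tails.

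For multidimensional chains, geometric ergodicity is usually proved with a Lyapunov function; see Malyshev and Menshikov~\cite{MM}, Fayolle, Malyshev and Menshikov~\cite{FMM}, and Spieksma and Tweedie~\cite{ST}. Malyshev and Spieksma~\cite{MS} and Ignatiouk-Robert~\cite{IR} expressed the rate of return to finite sets through sample path large deviations. A general large deviation principle was proved by Dupuis and Ellis~\cite{DE} under a communication condition, which asks that any state be reachable from any other at a cost proportional to their distance. Many common disciplines violate it. Under exhaustive polling or longest-queue-first service, for instance, a given queue may have to wait arbitrarily long before it can lose a customer.

Our main result is Theorem~\ref{thm:main}. It states that a light stationary tail is necessary and sufficient for geometric ergodicity in every dimension, provided that the jumps are uniformly light-tailed (Condition~\ref{con:J}) and that every coordinate has an input (Condition~\ref{con:A}). The transition law may depend on a finite phase and on finitely many rational linear tests. We assume no monotonicity, no reversibility, no fluid stability and no ability to decrease a coordinate quickly. Corollary~\ref{cor:queue} gives the consequence for queueing systems with a Poisson stream at every buffer. Under the same two conditions, Theorem~\ref{thm:drift} identifies the system parameters that matter: among comparable chains, only the positive recurrent classes at infinity and their mean drifts do. The one-dimensional theorem of~\cite{MTZZ} needs neither the input condition nor light-tailed downward jumps. Theorems~\ref{thm:ex1} and~\ref{thm:ex2} show that neither can be omitted in dimension two.

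The proof rests on a scaling argument. Suppose that, however large $T$ is, the stationary chain stays beyond distance $N$ for a time $TN$ with probability about $e^{-IN}$. We show that such paths can be slowly dilated by a fixed factor $1+\varepsilon$, at an extra cost of order $N/T$ in the exponent. Hence $(1+\varepsilon)I\le I$, and $I$ is zero or infinite. A light tail excludes the first case, and the second gives geometric ergodicity. The difficulty is that, without communication, the dilated path must meet every switching hyperplane exactly, and only small corrections are available to make it do so.

Section~2 describes the model and its behaviour at infinity. Section~3 proves the equivalence, Section~4 treats the dependence on the mean drifts, and Section~5 contains the two counterexamples.

\section{The multidimensional $GI/G/1$-type Markov chain}

Let $E=\Z_+^d\times\{1,\dots,m\}$. For a state $u=(x,j)$, the vector $x$ is the {\em level} and $j$ is the {\em phase}. We write $|x|=\max_i|x_i|$, $|u|=|x|$ and $u+s=(x+s,j)$, and $e_1,\dots,e_d$ are the unit vectors.

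Fix an integer $b\ge1$ and linear forms $f_1,\dots,f_D$ on $\R^d$ with integer coefficients, where $f_i(x)=x_i$ for $i\le d$. Let $\Lambda$ be such that $|f_k(x)|\le\Lambda|x|$ for all $k$ and $x$. The {\em type} $[x]$ of a level is the vector $(f_1(x),\dots,f_D(x))$ with each entry truncated to $[-b,b]$.

\begin{Def}
A Markov chain $Z_n=(X_n,J_n)$ on $E$ with transition matrix $P$ is of $d$-dimensional $GI/G/1$ type if $P((x,j),(y,j'))$ depends only on $j$, $j'$, $y-x$, $[x]$ and $[y]$.
\end{Def}

For $d=D=b=1$ this is the usual structure, in which $P$ is block Toeplitz apart from its first block row and column. For $D=d$ it includes Markov modulated reflecting random walks and multidimensional quasi-birth-and-death processes. Further forms, such as $x_1-x_2$, allow queue lengths to be compared.

\begin{Cond}[light-tailed jumps]\label{con:J}
For some $\kappa>0$,
\[
\sup_{u\in E}\e_u e^{\kappa|X_1-X_0|}<\infty .
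\]
\end{Cond}

\begin{Cond}[input to every coordinate]\label{con:A}
There are $n_*\ge1$ and $\delta>0$ such that, for every $i\le d$ and every $u=(x,j)\in E$ with $x_i\ge b$,
\[
\sum_{n=1}^{n_*}P^n(u,u+e_i)\ge\delta .
\]
\end{Cond}

Both conditions are assumed in Sections 2--4. The letter $C$ denotes constants that depend only on $P$ and may change from line to line. By Condition~\ref{con:J}, Jensen's inequality and the Markov property,
\begin{equation}\label{eq:jumps}
\e_u\exp\Big(\theta\sum_{t<n}|X_{t+1}-X_t|\Big)\le e^{C_0\theta n},\qquad 0\le\theta\le\kappa .
\end{equation}

Some combinations of level and phase may never occur in a model. We therefore fix a closed, aperiodic communicating class $S\subset E$. If $S$ is positive recurrent, $\pi$ denotes its stationary distribution. We call $\pi$ {\em light-tailed} if $\sum_u\pi(u)e^{\alpha|u|}<\infty$ for some $\alpha>0$. The chain is {\em geometrically ergodic} on $S$ if there are $\rho<1$ and finite constants $M_{uv}$ with $|P^n(u,v)-\pi(v)|\le M_{uv}\rho^n$ for all $u,v\in S$ and all $n$. Let $\sigma_a=\inf\{n\ge0:|X_n|\le a\}$.

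\begin{Lem}\label{lem:hit}
Suppose that $\sup_{u\in S}e^{-\theta|u|}\,\e_ue^{\gamma\sigma_a}<\infty$ for some $a$, some $\gamma>0$ and some $\theta\in(0,\kappa]$. Then $S$ is positive recurrent, and there are $M<\infty$ and $\rho<1$ such that
\begin{equation}\label{eq:tv}
\sum_{v}|P^n(u,v)-\pi(v)|\le Me^{\theta|u|}\rho^n,\qquad u\in S,\ n\ge0 .
\end{equation}
\end{Lem}

\Proof
The function $V(u)=\e_ue^{\gamma\sigma_a}\ge1$ satisfies $PV=e^{-\gamma}V$ outside the finite set $\{|u|\le a\}$. On that set $PV$ is finite by Condition~\ref{con:J}. For an irreducible aperiodic chain, this drift condition gives positive recurrence and bounds the left side of (\ref{eq:tv}) by a multiple of $V(u)\rho^n$; see \cite[Theorem 15.0.1]{MT}.
\qedd

\begin{Lem}\label{lem:lower}
If $S$ is positive recurrent, then there is $C_\pi$ such that $\pi(u)\ge e^{-C_\pi(1+|u|)}$ for all $u\in S$.
\end{Lem}

\Proof
Invariance and Condition~\ref{con:A} give $\pi(u+e_i)\ge(\delta/n_*)\pi(u)$ when $x_i\ge b$. Split $S$ into finitely many parts according to the phase and the vector $(x_i\wedge b)_{i\le d}$. By Dickson's lemma, each part has finitely many minimal elements for the coordinatewise order. Any $u$ in the part is obtained from one of them by adding at most $d|u|$ unit vectors, all in coordinates that are at least $b$.
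\qedd

We next extend the chain to infinity. The construction puts the induced chains and the second vector field of~\cite{MM,FMM} on one compact space. Identify $(x,j)$ with $(f_1(x),\dots,f_D(x),j)$, and let $\bar E$ be the closure of $E$ in $(\Z\cup\{\pm\infty\})^D\times\{1,\dots,m\}$. This space is countable, compact and metrizable. We denote the components of $z\in\bar E$, other than its phase, by $z_1,\dots,z_D$.

For fixed $w$ and $j'$, the probability $P((x,j),(x+w,j'))$, taken as zero if $x+w\notin\Z_+^d$, depends only on $j$ and on the $f_k(x)$ truncated at $\pm(b+\Lambda|w|)$. It therefore extends to a locally constant function on $\bar E$. By Condition~\ref{con:J}, at each $z\in\bar E$ these extensions form a probability law for $(w,j')$ with the same exponential moment bound. The extended chain draws $(w,j')$ from this law, adds $f_k(w)$ to $z_k$ for each $k$, and moves to phase $j'$. Infinite components do not change. We still call this chain $Z_n$, and we let $W_n\in\Z^d$ be the sum of its first $n$ displacements $w$.

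Any given finite sequence of displacements and phases has a probability that is locally constant in the starting point. Since the jumps are uniformly tight, the extended chain is Feller, and Condition~\ref{con:A} extends to
\begin{equation}\label{eq:Aext}
\sum_{n=1}^{n_*}\p_z(W_n=e_i,\ J_n=J_0)\ge\delta\qquad\text{if } z\in\bar E,\ i\le d,\ z_i\ge b .
\end{equation}

\begin{Lem}\label{lem:finite}
The extended chain has finitely many recurrent classes.
\end{Lem}

\Proof
Sort the points of $\bar E$ by their phase, by the positions and signs of their infinite components, and by $(z_i\wedge b)_{i\le d}$. There are finitely many sorts. Let $z,z'$ be of the same sort, and let $x,x'$ be the levels of states of $E$ sufficiently close to them. The vectors $g=(x'-x)^+$ and $g'=(x-x')^+$ vanish in every coordinate with $z_i<b$. By (\ref{eq:Aext}), the chain can make the displacement $g$ from $z$, and $g'$ from $z'$, ending in the initial phase. Since $x+g=x'+g'$, it reaches the same point in both cases. So recurrent points of the same sort lie in the same class.
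\qedd

All points of a class have the same infinite components. A class is thus either contained in $E$ or disjoint from it, and in the second case we say that it is {\em at infinity}. For a positive recurrent class $\cC$ with stationary law $\mu_\cC$, the {\em mean drift} is
\[
v_\cC=\sum_{z\in\cC}\mu_\cC(z)\,\e_zW_1 .
\]
By the ergodic theorem, $W_n/n\to v_\cC$ almost surely from every point of $\cC$. In the setting of~\cite{MTZZ} with a stochastic phase matrix, the only class at infinity is the phase process, and $v_\cC$ is the usual mean drift of the level.

\section{Geometric ergodicity}

This section proves the equivalence. The first sub-section shows that a typical path follows the mean drifts most of the time, and that it can then be steered slightly at a quadratic cost. The second dilates such paths, and the third draws the conclusion. In the first two sub-sections we assume that $P$ is {\em lazy}, that is, $P(u,u)\ge1/2$ for all $u$.

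\subsection{Estimates over windows of fixed duration}

For $z\in\bar E$ and $R\ge1$, let $O_z(R)$ be the set of states $(x,j)\in E$ that have the phase of $z$ and satisfy
\[
f_k(x)=z_k\ \text{ if $z_k$ is finite},\qquad \pm f_k(x)\ge R\ \text{ if } z_k=\pm\infty .
\]
The next lemma uses the classical device of extracting a Bernoulli part from a sum; see Davis and McDonald~\cite{DM}.

\begin{Lem}\label{lem:local}
There are an integer $L\ge1$ and constants $c_1,C_1>0$, depending only on $P$, with the following property. Let $\eta>0$, and let $G$ be a finite set of positive recurrent points of $\bar E$. For every sufficiently large $h$ there is $R$ such that
\begin{equation}\label{eq:local}
\p_u\Big(Z_t=u',\ \max_{s\le t}|X_s-x|\le R\Big)\ge\exp\big(-C_1\Delta^2/h-\eta h\big)
\end{equation}
whenever $z,z'\in G$ lie in the same class $\cC$, $u=(x,j)\in O_z(R)$, $u'=(x',j')\in O_{z'}(R)$, $t\in[h,2h]$ is a multiple of $L$, and
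\[
\Delta:=|x'-x-tv_\cC|\le c_1h .
\]
\end{Lem}

\Proof
Fix $\cC$. Let $\Gamma$ be the lattice of those $w\in\Z^d$ for which $f_k(w)=0$ whenever the $k$th component is finite on $\cC$. Take a basis $\gamma_1,\dots,\gamma_q$ of $\Gamma$, which may be empty. These vectors are supported on the coordinates that are infinite on $\cC$. Choose $g\in\Z_+^d$, supported on the same coordinates, such that $g+\sum_a\omega_a\gamma_a\in\Z_+^d$ for all $\omega\in\{0,1\}^q$. By (\ref{eq:Aext}) and laziness, there are $L$ and $\delta'\in(0,1)$ with
\[
\p_y\Big(W_L=g+\sum_a\omega_a\gamma_a,\ J_L=J_0\Big)\ge2^{-q}\delta'
\]
for all $y\in\cC$ and all $\omega$. By Lemma~\ref{lem:finite}, the same $L$ and $\delta'$ serve for all classes.

A block of $L$ steps can thus be generated as follows. With probability $\delta'$, independently of the past, the block is {\em special}: a uniform $\omega$ is drawn, the displacement is $g+\sum_a\omega_a\gamma_a$, and the phase is unchanged. Otherwise the displacement and phase are drawn from a residual law that depends only on the current point of $\cC$. Since $\gamma_a\in\Gamma$, the values of $\omega$ do not affect $Z$ at the ends of blocks. Let $M$ be the number of special blocks up to time $t$. Then
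\[
W_t=W'+\sum_aB_a\gamma_a ,
\]
where, given $(Z_t,W',M)$, the $B_a$ are independent binomial$(M,1/2)$ variables.

Put $W''=W'+\frac M2\sum_a\gamma_a$. As $t\to\infty$, we have $W''/t\to v_\cC$ and $M/t\to\delta'/L$ in probability, while $\p_z(Z_t=z')\to\mu_\cC(z')$. Hence, for any $\eta'>0$ and all large $t$, the event
\[
F=\{Z_t=z',\ M\ge\delta't/(2L),\ |W''-tv_\cC|\le\eta't\}
\]
has $\p_z$-probability at least $\mu_\cC(z')/2$.

Let $w=x'-x$. For each finite component we have $f_k(w)=z'_k-z_k$, which equals $f_k(W')$ on $F$. So on $F$ we can write $w-W'=\sum_a\beta_a\gamma_a$ with integers $\beta_a$, and
\[
|\beta_a-M/2|\le C|w-W''|\le C(\Delta+\eta't).
\]
If $c_1$ is small and $\eta'\le c_1$, the right side is at most $M/2$, so that $0\le\beta_a\le M$. A binomial$(M,1/2)$ variable takes such a value $\beta$ with probability at least $(M+1)^{-1}\exp(-4(\beta-M/2)^2/M)$. Therefore
\[
\p_z(Z_t=z',\ W_t=w)\ge\tfrac12\mu_\cC(z')(t+1)^{-d}\exp\big(-C_1\Delta^2/h-C\eta'^2h\big).
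\]
For small $\eta'$ and large $h$, this is at least twice the right side of (\ref{eq:local}).

Once $h$ is fixed, there are finitely many choices of $(z,z',t,w)$. For each of them, keep finitely many sequences of displacements and phases that carry at least half of the last probability. If $R$ is large, these sequences stay within distance $R$ of their starting level, and each has the same probability from every $u\in O_z(R)$ as from $z$.
\qedd

Given $\eta$, $G$, $h$ and $R$, divide time into {\em windows} $[(i-1)h,ih]$, $i\ge1$. A window that leads from $u=(x,j)$ to $u'=(x',j')$ is {\em good} if there are $z,z'\in G$ in a common class $\cC$ such that
\[
u\in O_z(R),\qquad u'\in O_{z'}(R),\qquad|x'-x-hv_\cC|\le\eta h .
\]
Otherwise it is {\em bad}. The {\em length} of a window is the sum of $1+|X_{t+1}-X_t|$ over its $h$ steps.

\begin{Lem}\label{lem:regular}
There is $C_2$, depending only on $P$, with the following property. Let $0<\eta<1$, and let $G$ be a finite set of positive recurrent points with $\mu_\cC(G)>1-\eta$ for every positive recurrent class $\cC$. For all sufficiently large $h$ and every $R$, there is $c>0$ such that for all large $n$,
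\[
\sup_{u\in E}\p_u\big(\text{the bad windows among the first $n$ have total length}>C_2\sqrt\eta\,nh\big)\le e^{-cn}.
\]
\end{Lem}

Such a set $G$ exists by Lemma~\ref{lem:finite}. We call a path of $n$ windows {\em regular} if its bad windows have total length at most $C_2\sqrt\eta\,nh$.

\medskip
\Proof
For large $h$ and each $z\in G\cap\cC$, the event $\{Z_h\in G,\ |W_h-hv_\cC|\le\eta h\}$ has $\p_z$-probability greater than $1-\eta$. Finitely many sequences of displacements and phases in this event already have total probability greater than $1-\eta$. From a state close enough to $z$, each of them has the same probability and makes a good window. So there is an open set $O\supset G$ such that the first window is good with probability greater than $1-\eta$ from every $u\in O\cap E$.

We claim that for some $n_0$,
\begin{equation}\label{eq:occ}
\frac1{n_0}\sum_{i<n_0}\p_z(Z_{ih}\in O)\ge1-\eta\qquad\text{for all }z\in\bar E .
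\end{equation}
Otherwise there are Ces\`aro averages of this kind, over more and more terms, that give $O$ mass less than $1-\eta$. By compactness and the Feller property, a subsequence converges weakly to a law $\nu$ that is invariant for the $h$-step chain. Since $O$ is open, $\nu(O)\le1-\eta$. But $\bar E$ is countable and the chain is lazy, so $\nu$ is a mixture of the $\mu_\cC$. This gives $\nu(G)>1-\eta$, a contradiction.

By (\ref{eq:occ}), the expected number of bad windows among the first $n_0$ is at most $2\eta n_0$. Let $Y$ be their total length. The length of any window has second moment at most $Ch^2$, so the Cauchy--Schwarz inequality gives
\[
\e_uY\le y:=C'\sqrt\eta\,n_0h ,
\]
where $C'$ depends only on $P$. By (\ref{eq:jumps}), $Y$ has an exponential moment bounded uniformly in $u$. Hence $\sup_u\e_ue^{\theta Y}\le e^{2\theta y}$ for some $\theta>0$. Put $C_2=3C'$. By the Markov property and Chebyshev's inequality, the probability in the lemma is at most $\exp(2\theta y\lceil n/n_0\rceil-3\theta yn/n_0)$.
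\qedd

\subsection{Dilation of paths}

A piece of a path keeps its probability under any translation that preserves the types along it. We first construct such translations. For $y\in\R^d$ and $t>0$, define the closed convex cone
\[
\cK(y,t)=\big\{s\in\R^d:\ f_k(s)=0\text{ if }|f_k(y)|\le t,\quad f_k(s)f_k(y)\ge0\text{ if }|f_k(y)|>t\big\}.
\]

\begin{Lem}\label{lem:cone}
There is a map $\Psi$ with $\Psi(y,t)\in\cK(y,t)$ such that $|\Psi(y,t)|\le C|y|$, $|\Psi(y,t)-y|\le Ct$ and
\[
|\Psi(y,t)-\Psi(y',t')|\le C(|y-y'|+|t-t'|).
\]
Moreover, each point of $\cK(y,t)$ is within distance $C$ of $\cK(y,t)\cap\Z^d$.
\end{Lem}

\Proof
Only finitely many cones occur, and each is generated by finitely many integer vectors. Rounding down the coefficients of these generators proves the last statement.

Let $y+\varphi(y,t)$ be the Euclidean projection of $y$ onto $\cK(y,t)$. Hoffman's bound~\cite{H} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. The point $y$ violates those of $\cK(y,t)$ by at most $t$, so $|\varphi(y,t)|\le Ct$. Set
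\[
\Psi(y,t)=y+\frac1t\int_t^{2t}\varphi(y,\tau)\,d\tau .
\]
Since $\cK(y,\tau)\subset\cK(y,t)$ for $\tau\ge t$, convexity gives $\Psi(y,t)\in\cK(y,t)$. Projection onto a cone does not increase the Euclidean norm, so the first two bounds hold. The derivative of $\Psi$ in $t$ is bounded wherever it exists, because $|\varphi(y,\tau)|\le C\tau$.

Finally, $\cK(y,\tau)=\cK(y',\tau)$ unless $\tau$ is within $\Lambda|y-y'|$ of some $|f_k(y)|$. Where the cones agree, $|\varphi(y,\tau)-\varphi(y',\tau)|\le C|y-y'|$. The remaining $\tau\in[t,2t]$ have measure at most $C|y-y'|$, and there the difference is at most $Ct$. This proves the Lipschitz bound in $y$.
\qedd

Assume now that $S$ is positive recurrent. For real $N,t>0$, let
\[
\Phi(N,t)=\p_\pi\big(|X_s|\ge N\text{ for all integers }0\le s\le t\big).
\]
The following lemma is the central step.

\begin{Lem}\label{lem:dilate}
There is $\varepsilon\in(0,1/2]$, depending only on $P$, with the following property. Let $K\ge1$ and $\zeta>0$. For every sufficiently large $T$, one can choose $\eta,G,h,R$ as in Lemma~\ref{lem:regular} so that, for all large $N$ and $n=\lceil TN/h\rceil$, the event
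\[
F_N=\big\{(Z_t)_{t\le nh}\text{ is regular, and }N\le|X_t|\le KN\text{ for all }t\le nh\big\}
\]
satisfies
\[
\p_\pi(F_N)\le e^{\zeta N}\,\Phi\big((1+\varepsilon)N,\,TN/3\big).
\]
\end{Lem}

\Proof
The parameters are chosen in the order $\varepsilon,T,\eta,G,h,R,N$. The constants $C$ depend on none of them, nor on $K$ or $\zeta$. Let $R_0\ge b$ bound the absolute values of all finite components of points of $G$. Take for $h$ a multiple of $L$ that is large enough for Lemmas~\ref{lem:local} and~\ref{lem:regular} and satisfies
\[
R_0+L+\log h\le\eta h .
\]
Take $R$ from Lemma~\ref{lem:local}. For large $N$ we have $TN\le nh\le2TN$.

Consider a path in $F_N$. Its $q$ good windows separate it into {\em pieces} $Q_0,\dots,Q_q$, each of which is a run of bad windows or a single state. The $p$th good window leads from the last state of $Q_{p-1}$ to the first state of $Q_p$. Let $x_p$ be the first level of $Q_p$, and let $l_p$ be the total length of the windows in $Q_p$. Then $l_p=0$ or $l_p\ge h$, and
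\[
\sum_pl_p\le C_2\sqrt\eta\,nh .
\]
In particular $q\ge3n/4$ if $\eta$ is small. Every level in $Q_p$ is within $l_p$ of $x_p$. With $V=1+\max_\cC|v_\cC|$, we also have $|x_p-x_{p-1}|\le l_{p-1}+Vh$.

We shall translate each piece rigidly and replace each good window by a slightly longer one.

\medskip\noindent{\em Step 1: a Lipschitz approximation.}
This step is a discrete form of Lipschitz truncation by a maximal function, as in~\cite{AF}. Define
\[
r_p=\max_{I\ni p}\Big(\sum_{i\in I}l_i-(\#I-1)h\Big),
\]
where $I$ runs over the intervals of $\{0,\dots,q\}$ that contain $p$. Then
\[
l_p\le r_p\le C_2\sqrt\eta\,nh,\qquad|r_p-r_{p-1}|\le h .
\]
If $r_p>0$, then $p$ lies in an interval $I$ with $h\,\#I\le2\sum_{i\in I}l_i$, because a nonzero sum of the $l_i$ is at least $h$. A finite family of intervals has a subfamily with the same union in which no point is covered more than twice. Hence
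\begin{equation}\label{eq:few}
\#\{p:r_p>0\}\le4C_2\sqrt\eta\,n .
\end{equation}
Let $\mathbf 1=(1,\dots,1)$, and define $y_p\in\R^d$ by the coordinatewise minimum
\[
y_p=\min_{0\le p'\le q}\big(x_{p'}+(V+1)h|p-p'|\,\mathbf 1\big).
\]
Using the interval with endpoints $p$ and $p'$ in the definition of $r_p$, we get $|x_p-x_{p'}|\le r_p+(V+1)h|p-p'|$. It follows that
\[
|y_p-x_p|\le r_p,\qquad|y_p-y_{p-1}|\le(V+1)h,\qquad|y_p|\le KN .
\]

\medskip\noindent{\em Step 2: translating the pieces.}
Put $t_p=R_0+2\Lambda r_p$ and $\lambda_p=2\varepsilon\min(1,4p/n)$. By Lemma~\ref{lem:cone}, we can choose $s_p\in\cK(y_p,t_p)\cap\Z^d$ within distance $C$ of $\lambda_p\Psi(y_p,t_p)$. We make this choice by a fixed rule, with $s_0=0$.

Let $(x,j)$ be any state of $Q_p$. Then $|x-y_p|\le2r_p$. So for each $k$, either $f_k(s_p)=0$, or else $|f_k(x)|>R_0$ and $f_k(s_p)$ has the sign of $f_k(x)$. This has two consequences.
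\begin{itemize}
\item[(a)] We have $x+s_p\in\Z_+^d$ and $[x+s_p]=[x]$. Thus $P(Q_p+s_p)=P(Q_p)$, where $P(Q)$ denotes the product of the one-step transition probabilities along $Q$.
\item[(b)] If $(x,j)\in O_z(R)$ for some $z\in G$, then $(x+s_p,j)\in O_z(R)$.
\end{itemize}
Lemma~\ref{lem:cone}, Step 1 and the inequality $N/n\le h/T$ also give
\begin{align}
|s_p-\lambda_px|&\le C(r_p+R_0)\qquad\text{for every level $x$ in }Q_p,\label{eq:s1}\\
|s_p-s_{p-1}|&\le C(\varepsilon+K/T+\eta)h .\label{eq:s2}
\end{align}

\medskip\noindent{\em Step 3: joining the pieces.}
Let $w_p$ be the displacement of the $p$th good window, and let $v_p$ be the mean drift of a class that makes it good. Thus $|w_p-hv_p|\le\eta h$. Let $h_p\in[h,2h]$ be the least multiple of $L$ that is at least $(1+\lambda_p)h$. We join the end of $Q_{p-1}+s_{p-1}$ to the start of $Q_p+s_p$ in $h_p$ steps. By (\ref{eq:s2}), the deviation from the mean drift is
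\[
\Delta_p:=|w_p+s_p-s_{p-1}-h_pv_p|\le C(\varepsilon+K/T+\eta)h .
\]
Fix $\varepsilon$ so that $C\varepsilon\le c_1/2$ in this bound. Then $\Delta_p\le c_1h$ for large $T$ and small $\eta$. In view of (b), Lemma~\ref{lem:local} applies to every join.

Most joins satisfy a better bound. If $r_{p-1}=r_p=0$, then $w_p=x_p-x_{p-1}$, and (\ref{eq:s1}) gives
\[
|s_p-s_{p-1}-\lambda_pw_p|\le(\lambda_p-\lambda_{p-1})|x_{p-1}|+CR_0 .
\]
In that case $\Delta_p\le C(K/T+\eta)h$. By (\ref{eq:few}), at most $C\sqrt\eta\,n$ joins are not of this kind. The product of the lower bounds (\ref{eq:local}) over all joins is therefore at least
\begin{equation}\label{eq:cost}
\exp\big(-C(K^2/T^2+\sqrt\eta)\,nh\big).
\end{equation}

\medskip\noindent{\em Step 4: summation.}
The {\em record} of a path consists of the positions of its good windows together with the pieces $Q_0,\dots,Q_q$. Steps 1--3 depend only on the record. Give a record the weight $\pi(u_0)\prod_pP(Q_p)$, where $u_0$ is its first state. Then $\p_\pi(F_N)$ is at most the total weight of the records of paths in $F_N$.

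To each such record attach the following event. The chain runs through $Q_0+s_0,\dots,Q_q+s_q$ in turn, starting at time $0$, and makes the $p$th join in $h_p$ steps while staying within distance $R$ of the level at which that join starts. By (a) and $s_0=0$, the $\p_\pi$-probability of this event is at least the weight multiplied by (\ref{eq:cost}).

Group the records according to the positions of the good windows and the sequence $(s_p)$. By (\ref{eq:s2}), there are at most $2^n(Ch)^{dn}\le e^{C\eta nh}$ groups. Within a group the events are disjoint, since the translated pieces occupy known times and subtracting the $s_p$ recovers the record. If $B$ is the union of all the events, it follows that
\begin{equation}\label{eq:sum}
\p_\pi(F_N)\le\exp\big(C(K^2/T+T\sqrt\eta)N\big)\,\p_\pi(B).
\end{equation}

For $p\ge n/4$ we have $\lambda_p=2\varepsilon$. By (\ref{eq:s1}), every level in $Q_p+s_p$ and in the join that follows it then has norm at least
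\[
(1+2\varepsilon)N-C\sqrt\eta\,TN-CR_0-R .
\]
This is at least $(1+\varepsilon)N$ if $\eta$ is small and $N$ is large. So on $B$ the norm stays at or above $(1+\varepsilon)N$ for $(q-\lceil n/4\rceil)h\ge TN/3$ steps or more, beginning no later than time $2nh$. By stationarity,
\[
\p_\pi(B)\le(2nh+1)\,\Phi\big((1+\varepsilon)N,TN/3\big).
\]
It remains to take $T$ large, and then $\eta$ small, so that $C(K^2/T+T\sqrt\eta)\le\zeta/2$ in (\ref{eq:sum}).
\qedd

\subsection{A necessary and sufficient condition for geometric ergodicity}

We no longer assume that $P$ is lazy.

\begin{Thm}\label{thm:main}
Let $P$ be of $d$-dimensional $GI/G/1$ type and satisfy Conditions~\ref{con:J} and~\ref{con:A}. Let $S\subset E$ be an aperiodic positive recurrent class with stationary distribution $\pi$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\pi$ is light-tailed.
\item[(ii)] The chain is geometrically ergodic on $S$.
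\item[(iii)] The bound (\ref{eq:tv}) holds for some $M<\infty$, $\theta>0$ and $\rho<1$.
\end{itemize}
\end{Thm}

\Proof
Clearly (iii) implies (ii). The implication from (ii) to (i) is the known one~\cite{JT,GM}, and we include the short argument. By Kendall's theorem \cite[Theorem 15.1.1]{MT}, the return time $\tau$ to a state $o\in S$ has an exponential moment. By the Cauchy--Schwarz inequality and (\ref{eq:jumps}),
\[
\sum_u\pi(u)e^{\alpha|u|}=\pi(o)\sum_{n\ge0}\e_o\big[e^{\alpha|X_n|};\,\tau>n\big]\le e^{\alpha|o|}\sum_{n\ge0}e^{C_0\alpha n}\,\p_o(\tau>n)^{1/2},
\]
which is finite for small $\alpha>0$.

Now assume (i), with exponent $\alpha$. We verify the hypothesis of Lemma~\ref{lem:hit}. Replacing $P$ by its average with the identity matrix preserves $\pi$ and all the assumptions, and it makes $\sigma_a$ stochastically larger. So we may take $P$ lazy. Define
\[
I(T)=\liminf_{N\to\infty}\Big(-\frac1N\log\Phi(N,TN)\Big).
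\]
This is nondecreasing in $T$, and $I(T)\ge\alpha$ by (i). We claim that $I_\infty:=\lim_{T\to\infty}I(T)$ is infinite.

Suppose that it is finite. Fix $K\ge1$ with $\alpha K>I_\infty+2$, and let $\zeta\in(0,1)$. Take any $T$ that is large enough for Lemma~\ref{lem:dilate}, together with the parameters chosen there and the constant $c$ of Lemma~\ref{lem:regular}. Choose an integer $k$ with $ck>I_\infty+2$, and consider $k$ consecutive periods of $nh\le2TN$ steps. If the norm is at least $N$ throughout, then it exceeds $KN$ at some time, or all $k$ periods are irregular, or $F_N$ occurs in one of the periods. Stationarity, the Markov property and the two lemmas give
\[
\Phi(N,2kTN)\le(2kTN+1)\,\pi\{|u|>KN\}+e^{-ckn}+ke^{\zeta N}\,\Phi\big((1+\varepsilon)N,TN/3\big).
\]
Since $n\ge TN/h$, we enlarge $k$ so that also $ckT/h>I_\infty+2$. The first two terms on the right are then $O(e^{-(I_\infty+2)N})$. As $I(2kT)\le I_\infty$, the left side is at least $e^{-(I_\infty+\zeta)N}$ along a sequence $N\to\infty$. Along that sequence we eventually have
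\[
\Phi\big((1+\varepsilon)N,TN/3\big)\ge e^{-(I_\infty+3\zeta)N}.
\]
Hence $(1+\varepsilon)I(T/6)\le I_\infty+3\zeta$. Letting $T\to\infty$ and then $\zeta\to0$ gives $(1+\varepsilon)I_\infty\le I_\infty$. This is impossible because $I_\infty\ge\alpha>0$, and the claim is proved.

Fix $T\ge1$ with $I(T)>2C_\pi+2$. Let $u\in S$ and $N=|u|/2$. By Lemma~\ref{lem:lower}, if $|u|$ is large,
\[
\p_u\big(|X_t|\ge N\text{ for all }t\le TN\big)\le\Phi(N,TN)/\pi(u)\le e^{-N}.
\]
Let $\sigma$ be the smaller of $\lfloor TN\rfloor$ and the first time at which $|X_t|<N$. Choose $\theta\in(0,\kappa/2]$ with $\theta(1/2+C_0T)\le1/4$, and put $\gamma=\theta/(2T)$. By the Cauchy--Schwarz inequality and (\ref{eq:jumps}),
\[
\e_ue^{\gamma\sigma+\theta(|X_\sigma|-|u|)}\le e^{\theta N/2}\big(e^{-\theta N}+e^{-N/2}e^{C_0\theta TN}\big)\le1
\]
whenever $|u|$ exceeds some constant $a\ge2$.

Apply this stopping rule repeatedly, until it stops at a level of norm at most $a$. Each application takes at least one step, and $e^{\gamma t+\theta|X_t|}$ is a supermartingale along the resulting stopping times. Fatou's lemma yields
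\begin{equation}\label{eq:hit}
\e_ue^{\gamma\sigma_a}\le e^{\theta|u|},\qquad u\in S .
\end{equation}
Now (iii) follows from Lemma~\ref{lem:hit}.
\qedd

\begin{Cor}\label{cor:queue}
Consider a continuous-time Markov chain on $E$ with bounded total jump rates. Suppose that the rate from $(x,j)$ to $(x+w,j')$ depends only on $j$, $j'$, $w$, and on which of finitely many linear inequalities with rational coefficients $x$ satisfies. Suppose also that the jump sizes have an exponential moment, and that for each $i$ the rate from $(x,j)$ to $(x+e_i,j)$ is positive whenever $x_i$ exceeds a fixed threshold. Then the chain is exponentially ergodic on a positive recurrent class if and only if its stationary distribution there is light-tailed.
\end{Cor}

\Proof
Uniformize at a rate $\nu$ equal to twice the largest total jump rate. After clearing denominators and enlarging $b$, we obtain a lazy chain of $d$-dimensional $GI/G/1$ type with the same stationary distribution. It has finitely many jump laws, so both conditions hold. Averaging (\ref{eq:tv}) over a Poisson number of steps gives exponential convergence at rate $\nu(1-\rho)$. Conversely, exponential ergodicity gives return times with an exponential moment \cite[Chapter 6]{An}. The numbers of uniformized steps in them then have one as well, and (i) follows as above.
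\qedd

\begin{remark}\rm
The phase can hold phase-type service and switch-over times, a random environment, and the memory of a controller. The corollary thus covers exhaustive and $k$-limited polling, priority and threshold rules, longest-queue-first service, MaxWeight and back-pressure with rational linear weights, and shortest-queue routing. It also covers combinations of these in networks with splitting, assembly and batches. In each case every buffer must have a Poisson stream of its own, of any positive rate, whose arrivals to a long queue leave the phase unchanged. Networks that fail Condition~\ref{con:A}, as re-entrant lines under strict priority can, are not covered.
\end{remark}

\section{Dependence on the mean drifts}

For a one-dimensional chain with light-tailed jumps, the sign of the mean drift decides whether there is a light-tailed stationary distribution. This section shows that the mean drifts remain decisive in every dimension.

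Let $P$ and $P'$ be of $d$-dimensional $GI/G/1$ type with the same forms and the same $b$. Call them {\em comparable} if $M^{-1}P\le P'\le MP$ entrywise for some $M<\infty$. For bounded jumps, this says only that they allow the same transitions. Conditions~\ref{con:J} and~\ref{con:A} pass from $P$ to $P'$, with the same $\kappa$. The two extended chains have the same communicating classes, although a class may be positive recurrent for only one of them. Primes will indicate quantities that belong to $P'$.

\begin{Thm}\label{thm:drift}
Let $P$ and $S$ be as in Theorem~\ref{thm:main}, with $\pi$ light-tailed. There is $\eta_0>0$, depending only on $P$ and $S$, such that the following holds. Let $P'$ be comparable with $P$. Suppose that every class $\cC$ at infinity that is positive recurrent for $P'$ is also positive recurrent for $P$, with $|v'_\cC-v_\cC|\le\eta_0$. Then $P'$ is positive recurrent and geometrically ergodic on $S$, and its stationary distribution is light-tailed.
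\end{Thm}

\Proof
We verify the hypothesis of Lemma~\ref{lem:hit} for $P'$. As before, we may replace both chains by their lazy versions, which halves the mean drifts. Take $a,\theta,\gamma$ from (\ref{eq:hit}) and $L,c_1,C_1$ from Lemma~\ref{lem:local}, all for $P$. Choose $\eta_0$ with $2\eta_0\le c_1$ and $4C_1\eta_0^2\le\gamma/4$.

Lemma~\ref{lem:regular} does not require $S$ to be recurrent, so it applies to $P'$, with some constant $C_2'$. Choose $\eta<\min(\eta_0,1)$ so small that
\[
C_2'\sqrt\eta\,\log M+\eta\le\gamma/4 ,
\]
and choose $G$ for $P'$ as in that lemma. The points of $G\setminus E$ are positive recurrent for $P$. Let $h$ be a multiple of $L$ that is large enough for Lemma~\ref{lem:regular} applied to $P'$ and $G$, and for Lemma~\ref{lem:local} applied to $P$ and $G\setminus E$. Take $R$ from the latter. Good windows, regular paths and records are now defined with the drifts $v'_\cC$ and the constant $C_2'$.

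Let $a'\ge a+R$ exceed the norm of every point of $G\cap E$. On a path that stays in $\{|x|>a'\}$, every good window belongs to a class at infinity, and its displacement is within $2\eta_0h$ of $hv_\cC$. By Lemma~\ref{lem:local}, the chain $P$ joins its endpoints in $h$ steps, without entering $\{|x|\le a\}$, with probability at least $\exp(-(4C_1\eta_0^2+\eta)h)$.

Sum over the records of the regular paths of $n$ windows that start at $u\in S$ and stay in $\{|x|>a'\}$. Their pieces contain at most $C_2'\sqrt\eta\,nh$ steps in all, and different records describe disjoint events. Hence
\begin{align*}
\p'_u(\sigma_{a'}>nh,\text{ regular})
&\le\sum_{\rm records}\ \prod_pP'(Q_p)
\le M^{C_2'\sqrt\eta\,nh}\sum_{\rm records}\ \prod_pP(Q_p)\\
&\le e^{\gamma nh/2}\,\p_u(\sigma_a>nh)\le e^{\theta|u|-\gamma nh/2}.
\end{align*}
Adding the probability of an irregular path, we get
\[
\p'_u(\sigma_{a'}>nh)\le e^{\theta|u|-\gamma nh/2}+e^{-cn}
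\]
for all large $n$, uniformly in $u\in S$. So $e^{-\theta|u|}\,\e'_ue^{\gamma'\sigma_{a'}}$ is bounded for some $\gamma'>0$. Lemma~\ref{lem:hit} and Theorem~\ref{thm:main} complete the proof.
\qedd

\begin{Cor}
Let two comparable chains satisfy Conditions~\ref{con:J} and~\ref{con:A}, and let them have the same positive recurrent classes at infinity with the same mean drifts. Then either both or neither have a light-tailed stationary distribution on $S$.
\end{Cor}

\begin{remark}\rm
The corresponding statement for positive recurrence alone is false. For random walks in the quarter plane with zero interior drift, positive recurrence depends on the covariances and the directions of reflection; see \cite[Chapter 4]{FMM}.
\end{remark}

\section{The two conditions cannot be omitted}

We first remove the input condition. The example uses the two coordinates as exact counters, in the spirit of Gamarnik's undecidability construction~\cite{G}. Below, $\tau$ is the return time to a state $o$, and $S$ is the class of $o$.

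\begin{Thm}\label{thm:ex1}
For every $\beta>1$, there is a two-dimensional $GI/G/1$-type chain with three phases and jumps of norm at most one such that $S$ is aperiodic and positive recurrent, $\pi$ is light-tailed, and $\e_o\tau^\beta=\infty$.
\end{Thm}

\Proof
Take $D=2$, $b=1$, $o=((0,0),1)$ and $q=2^{-1/\beta}>1/2$. The transitions are as follows.
\begin{itemize}
\item From $(x,1)$, move to $(x+e_1,1)$ or $(x+e_1,2)$ with equal probabilities.
\item From $(x,2)$ with $x_1>0$, move to $(x-e_1+e_2,2)$ with probability $q$, and otherwise to $(x,3)$. If $x_1=0<x_2$, move to $(x-e_2,2)$. If $x=0$, stay or move to $o$ with equal probabilities.
\item From $(x,3)$, move to $(x+e_1-e_2,3)$ if $x_2>0$, and to $(x,2)$ otherwise.
\end{itemize}
An excursion from $o$ loads $n\ge1$ units with probability $2^{-n}$. It then tries to transfer all of them to the second coordinate, starting again after each failure. An attempt takes at most $2n$ steps and succeeds with probability $q^n$. Given $n$, the norm never exceeds $n$, and the mean of $\tau$ lies between $q^{-n}$ and $Cnq^{-n}$. Hence $\e_o\tau<\infty$, and
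\[
\sum_u\pi(u)e^{\alpha|u|}\le C\sum_nne^{\alpha n}(2q)^{-n}<\infty\qquad\text{for }\alpha<\log(2q).
\]
By Jensen's inequality, $\e_o\tau^\beta\ge\sum_n2^{-n}q^{-n\beta}=\infty$.
\qedd

We next allow heavy-tailed downward jumps, which are harmless in dimension one.

\begin{Thm}\label{thm:ex2}
There is a two-dimensional $GI/G/1$-type chain that satisfies Condition~\ref{con:A}, has bounded upward jumps and uniformly integrable downward jumps, and has an aperiodic positive recurrent class on which $\pi$ is light-tailed but the chain is not geometrically ergodic.
\end{Thm}

\Proof
Use the forms $x_1$, $x_2$, $x_1-x_2$ with $b=1$, and two phases called {\em run} and {\em drain}. Let $o$ be the origin in the drain phase.
\begin{itemize}
\item In the run phase with $x_2<x_1$, the steps $e_1$, $-e_1$, $e_2$ each have probability $1/3$.
\item In the run phase with $x_2\ge x_1$, the steps $e_1$, $e_2$ each have probability $1/4$. With probability $1/2$ there is a {\em removal}, which replaces $x_2$ by $(x_2-\xi)^+$, where $\p(\xi\ge n)=n^{-2}$ for $n\ge1$. The phase remains run if the removal takes $x_2$ from one of the values $4,4^2,4^3,\dots$ to $0$. After any other removal it becomes drain.
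\item In the drain phase with $x\ne0$, each step $e_i$ has probability $1/8$ and each step $-e_i$ has probability $3/8$. Steps that would leave the quadrant are suppressed. From $o$, the chain moves to the origin in the run phase.
\end{itemize}
This chain is of $GI/G/1$ type, because the displacement of a jump to $x_2=0$ determines the previous value of $x_2$. The conditions on the input and the jumps are immediate, and the suppressed steps give aperiodicity.

A {\em round} starts at a level $(n,0)$ in the run phase and ends with the next removal. The number $\nu$ of its steps taken from $\{x_2\ge x_1\}$ is geometric with parameter $1/2$. During its other steps, $x_1-x_2$ is a random walk with drift $-1/3$. These other steps form at most $n+\nu$ unit descents, whose durations are independent and light-tailed. In the drain phase both coordinates have negative drift away from zero. So the duration $\Theta$ of the round, including the draining period if one follows, satisfies
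\begin{equation}\label{eq:round}
\e\,e^{\theta\Theta}\le Ce^{C\theta n}\qquad\text{for all small }\theta>0 .
\end{equation}

During a round, $x_1-n$ is a martingale with bounded steps plus a term that is at most $\nu$. At the removal, $x_2\le x_1+\nu$. By (\ref{eq:round}) and Azuma's inequality, a round with $n\le4^k$ has $x_2\ge4^{k+1}$ at its removal with probability at most $Ce^{-c4^k}$, for some $c>0$. In an excursion from $o$, a round with $n>4^k$ can only occur after a round of that kind. Each round is followed directly by another with probability at most $1/16$. So the expected number of rounds with $n>4^k$ in an excursion is at most $Ce^{-c4^k}$. Together with (\ref{eq:round}), this gives
\[
\e_o\sum_{t<\tau}e^{\alpha|X_t|}\le1+\e_o\sum_{\rm rounds}\Theta\,e^{\alpha(n+\Theta)}<\infty
\]
for small $\alpha>0$. Thus $S$ is positive recurrent and $\pi$ is light-tailed.

Now let $n=4^k$ with $k\ge1$, and start at $(n,0)$ in the run phase. Among $3n$ independent uniform choices from $\{e_1,-e_1,e_2\}$, each step occurs exactly $n$ times with probability at least $c/n$. By the cycle lemma, in one third of these arrangements $x_1-x_2$ first reaches zero at the last step. The chain is then at $(n,n)$, and with probability $n^{-2}/2$ it returns to its starting state in one step. So there is a loop of $3n+1$ steps that avoids $o$, is accessible from $o$, and has probability at least $c'n^{-3}$. For any $\gamma>0$ we can choose $n$ with $c'n^{-3}e^{3\gamma n}>1$. Repeating the loop shows that $\e_oe^{\gamma\tau}=\infty$. By Kendall's theorem, the chain is not geometrically ergodic.
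\qedd

\end{document}
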